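# Dynamic Influence Maximization Games with Persistent Opinions Over Unknown Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ budget-constrained influencers who compete for $n$ individuals over $K$ campaigns. Opinions follow DeGroot dynamics and carry over between campaigns, so every investment affects the rest of the game. Closed-loop play in this game was left open by Etesami and by Bastopcu, Etesami and Başar. We first show that in every Nash equilibrium of the offline game, an influencer holding $B_j$ of the total budget $B$ obtains an opinion share between $B_j/(B+n)$ and $(B_j+n)/(B+n)$, whatever the networks and initial opinions. Our main result is that essentially this share can be secured online without knowing the network or the competitors. The influencer divides each investment by the opinion that it produced and rescales to her budget rate. For fixed per-capita budget rates, this rule loses only $\mathcal O(\log(nK)/K)$ on any fixed or i.i.d. random network, against adaptive, colluding competitors who know the network's distribution. When everyone uses it, the result is a closed-loop $\epsilon$-Nash equilibrium with $\epsilon$ of this order. For random networks, the order is optimal when $K$ lies between $\log n$ and a polynomial in $n$. We also treat announced campaign conditions that follow an unknown Markov chain. Finally, we show that persistence is essential: if opinions are reset between campaigns, ignorance of the network can cost a constant share for $\Omega(n)$ campaigns.

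## I. Introduction

Firms and political parties address the same people again and again. A person who is persuaded today keeps part of that opinion and passes it on to friends, until a competitor's campaign overwrites it. The return on an investment therefore depends on the whole social network, on the competitors' future spending, and on their reaction to the investment. Influencers rarely know any of these. What they can measure is how each person currently regards them.

In this work, we show that this measurement is enough. We take the game of Bastopcu, Etesami and Başar [1] and remove its assumption that opinions are drawn afresh at each campaign. The state of the game then contains every opinion and every remaining budget. We determine the equilibrium utilities, and we give approximate equilibrium policies that never estimate the network. The number of campaigns they need grows only logarithmically with the population.

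### A. Related Works

Competition for DeGroot opinions [2] that persist across campaigns was formulated in [3], for two marketers with linear advertising costs. There, the authors show that repeating the one-shot equilibrium leads to consensus, and they pose the design of equilibrium strategies for the dynamic game as a further problem. Reference [4] studies influencers who optimize one step ahead. In [5], [6], the allocations are constant in time and the network is known. Reference [6] identifies shadowing, that is, targeting the opponent's targets, as a feature of good allocations. In contests without opinion dynamics, proportional allocation and the resulting budget-proportional shares go back to Friedman [7], and [8] extends them to sequential contests.

Playing well in an unknown game by imitation is the idea of [9], for symmetric matrix games, and of [10], for episodic symmetric Markov games. Their bounds are polynomial in the numbers of actions and states, which in our game are continua of dimension at least $n$. Reference [11] gives a bidding rule that wins a budget-proportional number of repeated auctions against any opponents, up to a square-root loss, and deduces that self-play is an approximate equilibrium. We pass from guarantees to equilibria in the same way. Our update, which divides an input by the share it achieved, has the form of Foschini–Miljanic power control [12] and is related to proportional response [13]. Our contribution is its guarantee when the shares have memory, are mixed by an unknown network, and are contested by an adversary.

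The closest works are [1] and [14]. Etesami [14] considers persistent opinions with total budgets and a known network. He shows that each utility is convex in the opponents' investments, computes open-loop equilibria by repeated simulation of the whole game, and leaves the online closed-loop problem open. Reference [1] gives online policies with equilibrium error $\mathcal O(1/\sqrt K)$ when opinions are redrawn independently at each campaign. These policies use the network's influence weights and the opponents' budgets. Its authors name Markov dependence, and investments that affect future opinions, as the next problems. Here, opinions persist, the network is unknown, and deviations may be arbitrary closed-loop policies.

### B. Contributions and Organization

Section II defines the game. The remaining sections contain the following results.

- In Section III, we determine the utilities in all Nash equilibria up to $n/(B+n)$, for arbitrary time-varying networks. In the offline case, one backward recursion gives a schedule that secures the lower bound.
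- In Section IV, we prove the main result. Algorithm 1 uses only the influencer's own budget and the opinions about her. It secures her budget share up to $\mathcal O(\log(nK)/K)$ on fixed networks (Theorem 3) and on random networks (Theorem 4). On a fixed network, the guarantee holds at every individual. We then handle announced Markovian conditions, with error $K^{-1/2}$ up to logarithmic factors and no mixing assumption.
- In Section V, we prove a lower bound matching Theorem 4. We also show that resetting the opinions raises the number of campaigns needed from order $\log n$ to at least order $n$.

## II. System Model and Problem Formulation

There are $n$ individuals, $m\ge2$ influencers and $K\ge3$ campaigns. Before campaign $k$, individual $i$ has opinion $x_{ij}(k)\ge0$ of influencer $j$, with $\sum_jx_{ij}(k)=1$. The initial opinions are arbitrary. Influencer $j$ invests $b_{ij}(k)\ge0$, subject to $\sum_{i,k}b_{ij}(k)\le B_j$ on every sample path, where $B_j>0$. The opinions jump and then spread:

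$$
z_{ij}(k)=\frac{x_{ij}(k)+b_{ij}(k)}{1+\sum_{j'}b_{ij'}(k)},\qquad
x_{ij}(k+1)=\sum_{i'}(A_k)_{ii'}\,z_{i'j}(k).\tag{1}
$$

The matrices $A_k$ are row-stochastic and exogenous. The DeGroot model with Laplacian $L$ and campaign duration $T_k$ corresponds to $A_k=e^{-LT_k}$. We assume neither symmetry nor connectivity. As in [14], and unlike [1], there is no separate cap on a single investment.

The utility of influencer $j$ is that of [1], normalized to a share:

$$
U_j=\frac1{nK}\sum_{k=1}^K\sum_{i=1}^nx_{ij}(k+1),\qquad\text{so that}\qquad\sum_jU_j=1.
$$

Let $B=\sum_jB_j$, let $p_j=B_j/B$ be the *budget share*, and let $\beta=B/(nK)$ be the total budget per individual per campaign. Asymptotic statements treat $\beta$ and $m$ as constants. Logarithms are natural and act on vectors entrywise, and $|\cdot|$ is the $\ell_1$ norm.

Let $\mathcal F_k$ be the $\sigma$-field of everything up to and including the investments of campaign $k$, before $A_k$ acts. We consider three online settings.

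- **(N1) Fixed network.** $A_k=A$ for all $k$.
- **(N2) Random network.** $\mathbb E[A_k\mid\mathcal F_k]=\bar A$ for a fixed matrix $\bar A$. This includes i.i.d. contacts and unannounced i.i.d. durations.
- **(N3) Announced Markovian conditions.** A signal $\omega_k\in[d]$ is made public before campaign $k$, and
$$\mathbb E\big[A_k\mathbf 1\{\omega_{k+1}=\omega\}\mid\mathcal F_k\big]=Q_{\omega_k\omega},\qquad k\le K.$$
Here the $Q_{\omega'\omega}$ are fixed nonnegative matrices, and $\sum_\omega Q_{\omega'\omega}$ is stochastic for each $\omega'$. This includes the announced i.i.d. durations of [1], and durations or networks driven by any observed finite Markov chain.

A *closed-loop policy* chooses each investment from the available history, possibly at random. When we focus on influencer $j$, we drop her index and write $c_i(k)=\sum_{j'\ne j}b_{ij'}(k)$.

**Definition 1.** A policy of influencer $j$ *secures* $u$ if $\mathbb EU_j\ge u$ against every joint closed-loop policy of the others with $\sum_k|c(k)|\le B-B_j$. The others may know the law of the networks, and may see $b(k)$ before choosing $c(k)$. A profile of policies is a *strong $\epsilon$-Nash equilibrium* if no group of influencers can raise its total expected utility by more than $\epsilon$ by changing its policies, even if it pools its budgets.

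Groups of size one give the usual closed-loop $\epsilon$-Nash condition. We will use a standard property of constant-sum games.

**Lemma 1.** *Suppose that each influencer $j$ has a policy securing $p_j-\eta_j$, with $\eta_j\ge0$. Then these policies form a strong $\epsilon$-Nash equilibrium with $\epsilon=\sum_j\eta_j$. Under this profile, and in every Nash equilibrium,*
$$p_j-\eta_j\le\mathbb EU_j\le p_j+\sum_{j'\neq j}\eta_{j'}.$$

**Proof:** Under the profile, a group $S$ receives at least $\sum_{j\in S}(p_j-\eta_j)$. After any deviation, it receives at most $1-\sum_{j\notin S}(p_j-\eta_j)$. The difference is $\epsilon$. In a Nash equilibrium, each influencer receives at least what she can secure. The upper bounds follow from $\sum_jU_j=1$. ∎

## III. Nash Equilibrium Strategies for the Game Over a Known Network

### A. Investment Strategy in the Offline Setting

Suppose that $A_1,\dots,A_K$ are arbitrary and known in advance. Put $\gamma=(B+n)/(nK)$ and $v(K+1)=0$. For $k=K,\dots,1$, define

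$$
g(k)=A_k^\top\big(\gamma\mathbf 1+v(k+1)\big),\qquad
v_i(k)=\begin{cases}\min\{g_i(k),1\},&k\ge2,\\0,&k=1,\end{cases}\qquad
s(k)=g(k)-v(k).\tag{2}
$$

One can read $g_i(k)$ as the importance of individual $i$ at campaign $k$. Up to one unit of it is passed back to those whom $i$ listened to, and the excess is invested in $i$.

**Theorem 1.** *The schedule $b(k)=\frac{B_j}{B+n}s(k)$ is feasible for influencer $j$ and secures $B_j/(B+n)$. These schedules form a strong $\frac n{B+n}$-Nash equilibrium. In every Nash equilibrium, open-loop or closed-loop,*

$$
\frac{B_j}{B+n}\le\mathbb EU_j\le\frac{B_j+n}{B+n}.\tag{3}
$$

**Proof:** Let $q=B_j/(B+n)$. Since $A_k$ is stochastic, $|s(k)|=n\gamma+|v(k+1)|-|v(k)|$. Hence $\sum_k|s(k)|=B+n$, and the schedule spends exactly $B_j$.

We have $s_i(1)>0$ whenever column $i$ of $A_1$ is nonzero. Thus $x(k)$ and $z(k)$ are positive for $k\ge2$. For such $k$, omit the indices $i$ and $k$. Concavity of the logarithm gives

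$$
\log\frac zq=\log\frac{x/q+s}{1+s}-\log\Big(1+\frac{c-(1-q)s}{1+s}\Big)
\ge\frac{\log(x/q)-c+(1-q)s}{1+s}.\tag{4}
$$

By (2), $g=v(1+s)$, $vs=s$ and $v\le1$. Multiplying (4) by $g$ yields

$$
g\log(z/q)\ge v\log(x/q)-c+(1-q)s.\tag{5}
$$

For $k=1$, we have $g=s$ and $z/q\ge s/(1+qs+c)$. Using $\log t\ge1-1/t$ and the convention $0\log0=0$, we obtain

$$
g\log(z/q)\ge-1-c+(1-q)s.\tag{6}
$$

Jensen's inequality, applied to each row of $A_k$, gives

$$
\sum_i\big(\gamma+v_i(k+1)\big)\log\frac{x_i(k+1)}q\ge\sum_ig_i(k)\log\frac{z_i(k)}q .
$$

We sum this over $k$ and insert (5) and (6). The terms containing $v$ cancel, leaving

$$
\gamma\sum_{k,i}\log\frac{x_i(k+1)}q\ge-n-(B-B_j)+(1-q)(B+n)=0.
$$

By the arithmetic–geometric mean inequality, $U_j\ge q$. Lemma 1 gives the remaining claims. ∎

**Example 1.** If all $A_k$ are doubly stochastic, (2) treats all individuals equally. If everyone copies one individual, it invests only in that individual. Both bounds in (3) can be attained. To see this, take $m=2$, a single campaign, $A_1=I$, and initial opinions entirely in favor of influencer 2. By concavity, uniform spending by influencer 2 holds influencer 1 to $B_1/(B+n)$.

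### B. Investment Strategy with a Known Distribution

The bounds (3) do not depend on the networks being known in advance.

**Theorem 2.** *Let $(\omega_1,A_1,\dots,\omega_K,A_K)$ be any exogenous process with finitely many outcomes and a known law. Suppose that, at campaign $k$, every influencer has observed exactly the part $(\omega_1,A_1,\dots,A_{k-1},\omega_k)$ of it. Then influencer $j$ can secure $B_j/(B+n)$, and (3) holds in every closed-loop Nash equilibrium.*

**Proof:** Call an investment rule a *plan* if it depends only on the observed part of the process. The feasible plans $b$ and $c$ form compact convex sets of finite dimension.

We use the convexity argument of [14]. By (1), for fixed $b$, each $x_i(k)$ is a nonnegative combination of products of factors $1/(1+b_{i'}(k')+c_{i'}(k'))$. These products are log-convex in $c$, so $\mathbb EU_j$ is convex in $c$. The same argument applied to $1-x$ shows that $\mathbb EU_j$ is concave in $b$. It is also continuous, so the minimax theorem [15] gives $\max_b\min_c\mathbb EU_j=\min_c\max_b\mathbb EU_j$.

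Let $q=B_j/(B+n)$. Given a plan $c$, choose
$$b_i(k)=\frac q{1-q}\big(c_i(k)+\mathbf 1\{k=1\}\big).$$
This plan spends at most $B_j$. It gives $z_i(1)\ge q$, and then $z_i(k)\ge q$ for all $i,k$ by induction. Hence some plan $b$ obtains at least $q$ against every plan $c$.

Once this plan and the opponents' private randomization are fixed, any closed-loop policy of the opponents produces a plan. Thus $b$ secures $q$, and Lemma 1 applies. ∎

## IV. Nash Equilibrium Strategies for the Online Game Over an Unknown Network

By Section III, the budget share is essentially the most that a fully informed influencer can secure. We now let her observe only her own post-investment opinions $z_i(k)$. She does not know the network, its law, the number of competitors, or their budgets.

If individuals had no memory, $b_i/z_i$ would be the total amount invested in $i$. Algorithm 1 invests in proportion to this quantity, although memory and the network distort it. It has a smoothing parameter $\delta\in[0,1)$, and we write
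$$\tilde z=\delta+(1-\delta)z,\qquad\tilde x=\delta+(1-\delta)x.$$

> **Algorithm 1: Divide by the opinion and rescale**
>
> Set $\alpha=B_j/K$ and $b_i(1)=\alpha/n$ for all $i$. For $k=1,\dots,K$:
>
> 1. Invest $b(k)$ and observe $z(k)$.
> 2. Compute $r_i(k)=b_i(k)/\tilde z_i(k)$ for all $i$.
> 3. Set $b(k+1)=\theta_k\,r(k)$, where $\theta_k=\alpha/|r(k)|$.

All investments stay positive, so the divisions are well defined. Each campaign uses exactly $\alpha$ of the budget and $\mathcal O(n)$ operations.

We define the distortion by $e_i(k)=r_i(k)-b_i(k)-c_i(k)$. From (1), we have $\tilde x(k+1)=A_k\tilde z(k)$ and $\tilde z_i(1+b_i+c_i)=\tilde x_i+b_i+\delta c_i$. Therefore

$$
e_i(k)\le r_i(k),\qquad e_i(k)\le1-\frac{\tilde x_i(k)}{\tilde z_i(k)}\le\log\frac{\tilde z_i(k)}{\tilde x_i(k)}.\tag{7}
$$

The key fact is that the total distortion at an individual is at most logarithmic, apart from fluctuations of the network. The reason is that the algorithm keeps investing only in individuals whose accumulated log-opinion is close to the lowest in the population. Such an individual cannot have lost much by listening to others, whoever they are.

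Throughout this section, let $\Lambda=2+\log\big(K(n+B)\big)$.

**Lemma 2.** *Suppose that influencer $j$ follows Algorithm 1. Let $\bar A$ be any stochastic matrix, let $1\le K'\le K$, and put $C=\sum_{k\le K'}|c(k)|$ and*

$$
M_i=\max_{0\le\tau<K'}\sum_{k=1}^{\tau}\big((\bar A-A_k)\log\tilde z(k)\big)_i\ \ge0 .
$$

*Then, on every sample path and for every individual $i$,*

$$
\Big(\prod_{k=1}^{K'}\tilde z_i(k)\Big)^{1/K'}\ge n^{-1/K'}\,\frac{\alpha K'}{\alpha K'+C+n\Lambda+\sum_{i'}M_{i'}}.\tag{8}
$$

**Proof:** Let $\Theta_\tau=\prod_{k\le\tau}\theta_k$, with $\Theta_0=1$. The update gives $\tilde z_i(k)=\theta_kb_i(k)/b_i(k+1)$. Since $b_i(1)=\alpha/n$ and $b_i(\tau+1)\le\alpha$,

$$
\prod_{k=1}^\tau\tilde z_i(k)=\Theta_\tau\frac{b_i(1)}{b_i(\tau+1)}\ge\frac{\Theta_\tau}n
\qquad\text{for all $i$ and all $\tau\ge0$.}\tag{9}
$$

We claim that, for every $i$,

$$
\sum_{k=1}^{K'}e_i(k)\le2+M_i+\log\big(nK(1+b_i(1)+c_i(1))\big).\tag{10}
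$$

If $r_i(k)<1/K$ for all $k\le K'$, then the left side is at most $1$ by (7), and (10) holds. Otherwise, let $\tau$ be the last $k\le K'$ with $r_i(k)\ge1/K$. By (7), the terms with $k>\tau$ contribute at most $1$, and so does the term $k=1$.

It remains to bound the terms with $2\le k\le\tau$. The equality in (9), together with $b_i(\tau+1)=\theta_\tau r_i(\tau)$, gives

$$
\sum_{k=2}^\tau\log\tilde z_i(k)=\log\Theta_{\tau-1}+\log\frac{r_i(1)}{r_i(\tau)}.
$$

Next, we use Jensen's inequality, the definition of $M_i$, and the inequality in (9) for all individuals:

$$
\begin{aligned}
\sum_{k=2}^\tau\log\tilde x_i(k)&\ge\sum_{k=1}^{\tau-1}\big(A_k\log\tilde z(k)\big)_i\\
&\ge\sum_{i'}\bar A_{ii'}\sum_{k=1}^{\tau-1}\log\tilde z_{i'}(k)-M_i\ \ge\ \log\Theta_{\tau-1}-\log n-M_i .
\end{aligned}
$$

When we subtract, $\Theta_{\tau-1}$ cancels. By (7) and $r_i(\tau)\ge1/K$,
$$\sum_{k=2}^\tau e_i(k)\le M_i+\log\big(nKr_i(1)\big).$$
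Since $e_i(1)\le1$, we have $r_i(1)\le1+b_i(1)+c_i(1)$. This proves (10).

We now sum (10) over $i$, using concavity of the logarithm and $|b(1)|+|c(1)|\le B$:

$$
\sum_{k=1}^{K'}\frac\alpha{\theta_k}=\sum_{k=1}^{K'}|r(k)|=\alpha K'+C+\sum_{k\le K'}\sum_ie_i(k)\le\alpha K'+C+n\Lambda+\sum_iM_i .
$$

The geometric mean $\Theta_{K'}^{1/K'}$ is at least the harmonic mean $K'/\sum_{k\le K'}\theta_k^{-1}$. Combining this with (9) at $\tau=K'$ proves (8). ∎

### A. Investment Strategy on a Fixed Network

**Theorem 3.** *Assume (N1), and let influencer $j$ follow Algorithm 1 with $\delta=0$. Whatever the others do, for every individual $i$ and every $1\le K'\le K$,*

$$
\Big(\prod_{k=1}^{K'}x_{ij}(k+1)\Big)^{1/K'}\ge n^{-1/K'}\,\frac{\alpha K'}{\alpha K'+\sum_{k\le K'}|c(k)|+n\Lambda}.\tag{11}
$$

*In particular, $U_j\ge p_je^{-\epsilon_1}\ge p_j(1-\epsilon_1)$, where*

$$
\epsilon_1=\frac{\log n+\Lambda/\beta}{K}.
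$$

**Proof:** Apply Lemma 2 with $\bar A=A$, so that all $M_i$ vanish. Jensen's inequality gives
$$\sum_{k\le K'}\log x_i(k+1)\ge\sum_{i'}A_{ii'}\sum_{k\le K'}\log z_{i'}(k).$$
Since (8) holds for every $i'$, we obtain (11). For $K'=K$, the right side of (11) is at least
$$\frac{p_j\,n^{-1/K}}{1+\Lambda/(\beta K)}\ge p_je^{-\epsilon_1}.$$
The arithmetic–geometric mean inequality gives the bound on $U_j$. ∎

**Remark 1.** Since (11) holds at every individual, the same policy works for any unknown weighting of the individuals. Since it holds for every $K'$, the influencer is, at every time, nearly guaranteed her share of the money spent so far. The bound involves no spectral gap, degree or diameter.

### B. Investment Strategy on a Random Network

Under (N2), $M_i$ is the maximum of a martingale, and a direct estimate would lose about $K^{-1/2}$. However, this martingale fluctuates only when opinions are dispersed. Dispersion also raises the arithmetic mean of the opinions, which is the utility, above their geometric mean. The second effect pays for the first.

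**Theorem 4.** *Assume (N2). Algorithm 1 with $\delta=1/K$ secures $p_j(1-\epsilon_2)-1/K$, where*

$$
\epsilon_2=\epsilon_1+\frac{2+\log K}{\beta^2K}.
$$

**Proof:** Let $\ell_i(k)=\log(\tilde z_i(k)/p_j)$. This variable is bounded, $\mathcal F_k$-measurable, and at least $-\log K$. Let $\mu=\bar A^\top\mathbf 1/n$, which is a probability vector, and put

$$
W=\mathbb E\sum_{k=1}^K\sum_i\mu_i\,\ell_i(k)^2,\qquad\bar M=\frac1n\sum_iM_i .
$$

Taking logarithms in (8) with $K'=K$, and using $\log(1+t)\le t$, we obtain

$$
\sum_{k=1}^K\ell_i(k)\ge-K\epsilon_1-\bar M/\beta\qquad\text{for every }i.\tag{12}
$$

The rows of $\bar A-A_k$ sum to zero. Hence the summands defining $M_i$ equal $\xi_i(k)=((\bar A-A_k)\ell(k))_i$. They are martingale differences, and Jensen's inequality gives

$$
\mathbb E[\xi_i(k)^2\mid\mathcal F_k]\le\mathbb E\big[(A_k\ell(k))_i^2\mid\mathcal F_k\big]\le\sum_{i'}\bar A_{ii'}\ell_{i'}(k)^2 .
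$$

Doob's $L^2$ inequality states that $\mathbb E\max_{\tau\le K}S_\tau^2\le4\,\mathbb ES_K^2$ for a square-integrable martingale $S$. It gives $\frac1n\sum_i\mathbb EM_i^2\le4W$, and therefore

$$
\mathbb E\bar M\le2\sqrt W.\tag{13}
$$

Next, we have

$$
e^u\ge1+u+\frac{u^2}{2+\log K}\qquad\text{for }u\ge-\log K.\tag{14}
$$

This is clear for $u\ge0$. For $u=-t<0$, the inequality $\tanh(t/2)\le t/2$ is equivalent to $e^{-t}\ge\frac{2-t}{2+t}=1-t+\frac{t^2}{2+t}$, which implies (14).

Let $\tilde U_j=\delta+(1-\delta)U_j=\frac1{nK}\sum_k\mathbf 1^\top A_k\tilde z(k)$. By (N2) and (12)–(14),

$$
\frac{K\,\mathbb E\tilde U_j}{p_j}=\mathbb E\sum_{k,i}\mu_ie^{\ell_i(k)}
\ge K-K\epsilon_1-\frac{2\sqrt W}\beta+\frac W{2+\log K}
\ge K-K\epsilon_1-\frac{2+\log K}{\beta^2}.
$$

The last step minimizes a quadratic in $\sqrt W$. Finally, $U_j\ge\tilde U_j-1/K$. ∎

**Corollary 1.** *If all influencers follow Algorithm 1, with $\delta$ as in Theorems 3 and 4, they play a strong closed-loop $\epsilon$-Nash equilibrium. Here $\epsilon=\epsilon_1$ under (N1) and $\epsilon=\epsilon_2+m/K$ under (N2), so in both cases*
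$$\epsilon=\mathcal O\Big(\frac{\log(nK)}K\Big).$$
*Each expected utility is within $\epsilon+1/(\beta K)$ of its value in any Nash equilibrium of the offline game. Under (N1), every individual's opinions also approach the budget shares in time-averaged relative entropy:*

$$
\frac1K\sum_{k=1}^K\sum_{j=1}^mp_j\log\frac{p_j}{x_{ij}(k+1)}\le\epsilon_1 .
$$

**Proof:** The first claim follows from Lemma 1 and Theorems 3 and 4. For the second, Lemma 1 places the online utility within $\epsilon$ of $p_j$, and (3) places the offline utility within $n/B=1/(\beta K)$ of $p_j$. For the third, take logarithms in (11) at $K'=K$ and average over $j$ with weights $p_j$. ∎

**Remark 2.** In this equilibrium, a deviator faces the others' policies, which react to her. This differs from the criterion analyzed in [1], where the others' realized investments are held fixed. For example, if $x_{ij}(1)=p_j$ for all $i,j$ and $\delta=0$, then everyone invests uniformly forever, even on a star network. An influencer who knows the center gains at most $\epsilon_1$ by attacking it, because the others follow her there.

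### C. Investment Strategy with Announced Markovian Conditions

Under (N3), competitors can save their money for favorable signals. We therefore keep one allocation for each signal and let the spending rate vary. We now assume that the influencer knows $d$ and, as in [1], the total budget $B$. She does not know the matrices $Q_{\omega'\omega}$. Put

$$
\delta=\frac1K,\qquad\Gamma=\log(ndK),\qquad\Delta=\Gamma^{3/2}\sqrt K,\qquad
\pi_0=\frac{B_j}{ndK},\qquad q=\frac{(1-2/K)B_j}{B+4nd\Delta}.
$$

> **Algorithm 2: One allocation for each signal**
>
> Set $\pi_{i\omega}=\pi_0$ for all $i$ and $\omega$. For $k=1,\dots,K$:
>
> 1. Observe $\omega_k$. If the remaining budget is less than $\sum_i\pi_{i\omega_k}$, invest nothing from now on.
> 2. Otherwise, invest $b_i(k)=\pi_{i\omega_k}$ and observe $z(k)$.
> 3. Replace each $\pi_{i\omega_k}$ by $q\,r_i(k)$, where $r_i(k)=b_i(k)/\tilde z_i(k)$.

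**Theorem 5.** *Assume (N3), and let influencer $j$ follow Algorithm 2. Whatever the others do, with probability at least $1-1/K$ every individual $i$ satisfies*

$$
\frac1K\sum_{k=1}^Kx_{ij}(k+1)\ge p_j(1-\epsilon_3)-\frac1K,\qquad
\epsilon_3=4d\Big(1+\frac1\beta\Big)\frac{\Gamma^{3/2}}{\sqrt K}.
$$

*If all influencers follow Algorithm 2, they play a strong $(\epsilon_3+2m/K)$-Nash equilibrium.*

**Proof:** We have $1\le\Gamma\le\Delta$ and

$$
p_j\ge q\ge p_j\Big(1-\frac2K-\frac{4d\Delta}{\beta K}\Big)\ge p_j(1-\epsilon_3).\tag{15}
$$

If $q<1/K$, the first claim is trivial, so assume $q\ge1/K$. Then $f_i(k)=\log(q/\tilde z_i(k))$ lies in $[\log q,\log(qK)]$. This interval contains $0$ and has length at most $\Gamma$. Hence

$$
\xi_{i\omega}(k)=\mathbf 1\{\omega_{k+1}=\omega\}\,(A_kf(k))_i-(Q_{\omega_k\omega}f(k))_i
$$

is a martingale difference lying in an $\mathcal F_k$-measurable interval of length at most $\Gamma$. For $K$ such differences, the maximal Hoeffding–Azuma inequality [16] bounds the probability that some partial sum exceeds $\Delta$ by $\exp(-2\Delta^2/(K\Gamma^2))\le1/(ndK)$. Thus, with probability at least $1-1/K$, all partial sums are at most $\Delta$ for all $(i,\omega)$. We work on this event.

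Let $\pi_{i\omega}(k)$ be the stored value before campaign $k$, and let $\Pi(k)=\sum_{i,\omega}\pi_{i\omega}(k)$. If the algorithm has not stopped before campaign $\tau$, then

$$
y_{i\omega}(\tau):=\log\frac{\pi_{i\omega}(\tau)}{\pi_0}=\sum_{k<\tau:\ \omega_k=\omega}f_i(k).
$$

If also $\Pi(\tau)\le B_j$, then all $y_{i\omega}(\tau)\le\Gamma$. In that case, Jensen's inequality gives

$$
\sum_{2\le k\le\tau:\ \omega_k=\omega}\log\frac q{\tilde x_i(k)}
\le\Delta+\sum_{\omega'}\big(Q_{\omega'\omega}\,y_{\cdot\,\omega'}(\tau)\big)_i
\le\Delta+\Gamma\kappa_{i\omega},\tag{16}
$$

where $\kappa_{i\omega}=\sum_{\omega'}(Q_{\omega'\omega}\mathbf 1)_i$. Note that $\sum_\omega\kappa_{i\omega}=d$.

We show by induction on $K'=0,\dots,K$ that the first $K'$ campaigns are played and that

$$
\sum_{k\le K'}|b(k)|+\Pi(K'+1)\le B_j.\tag{17}
$$

For $K'=0$, this holds because $\Pi(1)=B_j/K$. Let $K'\ge1$. By the induction hypothesis, campaign $K'$ is affordable, and (16) holds for every $\tau\le K'$. Define $e_i(k)$ as before, so that (7) applies.

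Fix $(i,\omega)$. Let $\tau$ be the last $k\le K'$ with $\omega_k=\omega$ and $qr_i(k)\ge\pi_0/K$, if there is one. Then $y_{i\omega}(\tau+1)\ge-\log K$. By (7), (16) and $\log(q/\tilde x_i(1))\le\log K$,

$$
\sum_{k\le\tau:\ \omega_k=\omega}e_i(k)\le\sum_{k\le\tau:\ \omega_k=\omega}\log\frac q{\tilde x_i(k)}-y_{i\omega}(\tau+1)\le2\Gamma+\Delta+\Gamma\kappa_{i\omega}.
$$

At most $nK$ terms $e_i(k)$ are not covered by these sums, and each is at most $r_i(k)<\pi_0/(qK)$. Therefore

$$
q\sum_{k\le K'}\sum_ie_i(k)\le q\,nd(3\Gamma+\Delta)+n\pi_0\le4qnd\Delta+B_j/K .
$$

The update satisfies

$$
\Pi(k+1)-\Pi(k)=q|r(k)|-|b(k)|=q|c(k)|+q\sum_ie_i(k)-(1-q)|b(k)| .
$$

Summing over $k\le K'$ and using the definition of $q$, we obtain

$$
(1-q)\sum_{k\le K'}|b(k)|+\Pi(K'+1)\le\frac{2B_j}K+q(B-B_j+4nd\Delta)=(1-q)B_j .
$$

This implies (17) and completes the induction.

We may now use (16) with $\tau=K+1$. Summing it over $\omega$ gives $\sum_{k=1}^K\log(q/\tilde x_i(k+1))\le2d\Delta$. By the arithmetic–geometric mean inequality and (15),

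$$
\frac1K\sum_{k=1}^K\tilde x_i(k+1)\ge q\Big(1-\frac{2d\Delta}K\Big)\ge p_j\Big(1-\frac{2+2d\Delta}K-\frac{4d\Delta}{\beta K}\Big)\ge p_j(1-\epsilon_3).
$$

Since $x\ge\tilde x-1/K$, the first claim follows. The algorithm therefore secures $p_j(1-\epsilon_3)-2/K$, and Lemma 1 gives the second claim. ∎

## V. Lower Bounds for the Online Game

Both lower bounds use the following networks, with $m=2$ and $B_1=B_2=nK$. The individuals are divided into $N$ groups of equal size, and each group contains one *hub*. After the investments of campaign $k$, a group $G_k$ is drawn uniformly and independently, and everyone copies its hub $h_k$. For each set $H$ of hubs, this is an instance of (N2). The reward of influencer 1 in campaign $k$ is $u_k=z_{h_k}(k)$, and $U_1=\frac1K\sum_ku_k$.

We call a policy *blind* if it is not given $H$. It may randomize, and it may observe all past opinions, investments and matrices. In both proofs, we choose the hubs uniformly and independently within their groups. We write $a_k=\mathbb E|b(k)|/n$, so that $\sum_ka_k\le K$.

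**Theorem 6.** *Let $n=16^D$ for an integer $D\ge1$, let $N=4^D$, and put*
$$\epsilon_0=\frac{\min\{K,D\}-4}{4K}.$$
*For every blind policy, there is a set $H$ for which it secures at most $\frac12-\epsilon_0$. If $\epsilon<\epsilon_0$, then no pair of blind policies is an $\epsilon$-Nash equilibrium for all $H$.*

**Proof:** Identify each group with the leaves of a complete $4$-ary tree of depth $D$. Influencer 2 narrows in on the hubs as follows. At campaign $k\le D$, in each group, she invests $4^k$ in each of the $4^{D-k}$ leaves below the hub's ancestor at depth $k$. At campaigns $k>D$, she invests $N$ in each hub. She spends exactly $n$ in every campaign.

Let $k\le\min\{K,D\}$. Condition on the randomization of influencer 1, on $G_1,\dots,G_{k-1}$ and their hubs, and on the depth-$(k-1)$ ancestors of all hubs. These determine $b(k)$. In each group not yet drawn, the hub is uniform on $4^{D-k+1}$ leaves. Hence

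$$
\mathbb E\big[b_{h_k}(k)\,\mathbf 1\{G_k\text{ is new}\}\big]\le\frac{na_k}{N4^{D-k+1}}=4^{k-1}a_k .
$$

We have $u_k\le(1+b_{h_k}(k))/4^k$ and $u_k\le1$. Also, $G_k$ has been drawn before with probability at most $(k-1)/N$. Thus

$$
\mathbb Eu_k\le\frac{a_k}4+4^{-k}+\frac{k-1}N.\tag{18}
$$

Now let $k>D$, and write $w_k=b_{h_k}(k)$. Since $G_k$ is uniform and independent of $b(k)$ and $H$, we have $\mathbb Ew_k\le na_k/N=Na_k$. Moreover,
$$1-u_k=\frac{1-u_{k-1}+N}{1+N+w_k}.$$
Put $\lambda_k=\log(2(1-u_k))$. Inequality (4), applied to influencer 2 with $q=\frac12$ and $s=2N$, gives

$$
(1+2N)\lambda_k\ge\lambda_{k-1}-w_k+N\qquad\text{for }k\ge D+2 .
$$

For $k=D+1$, we use $2(1-u_k)\ge2N/(1+N+w_k)$ to get

$$
(1+2N)\lambda_k\ge-(1+2N)\log\Big(1+\frac1{2N}\Big)-w_k+N\ge-2-w_k+N .
$$

Summing and using $\lambda_K\le1$ yields $2N\sum_{k>D}\lambda_k\ge-3-\sum_{k>D}(w_k-N)$. Since $u_k\le(1-\lambda_k)/2$,

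$$
\sum_{k>D}\mathbb Eu_k\le\sum_{k>D}\frac{1+a_k}4+\frac3{4N}.\tag{19}
$$

This also holds when $K\le D$ and the sums are empty. Adding (18) and (19), we obtain

$$
K\,\mathbb EU_1\le\frac K2-\frac{\min\{K,D\}}4+\frac13+\frac{D(D-1)}{2N}+\frac3{4N}\le K\Big(\frac12-\epsilon_0\Big).
$$

This bound holds on average over $H$, and hence for some $H$.

For a pair of blind policies, the same argument shows that either influencer can obtain $\frac12+\epsilon_0$, on average over $H$, by deviating. Their utilities without deviation sum to $1$, so their average gains sum to at least $2\epsilon_0$. For some $H$, one of them gains at least $\epsilon_0$. ∎

For $8\le D\le K\le n^{\mathcal O(1)}$, we have $\epsilon_0=\Omega(\log(nK)/K)$, which matches Theorem 4 and Corollary 1. For $8\le K\le D$, we have $\epsilon_0\ge1/8$. Thus, for a fixed small error, order $\log n$ campaigns are both necessary and sufficient.

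One might expect the game to be easier when opinions are reset, since the campaigns are then coupled only through the budgets. For an influencer who does not know the network, the opposite is true.

**Theorem 7.** *Let the groups have size $4$, so that $n=4N$. Suppose that the opinions are reset to $x_{i1}=0$ before each campaign. An influencer 1 who knows $H$ can secure $4/9$. For every blind policy, there is a set $H$ for which it secures at most $1/3+2K/n$.*

**Proof:** The informed influencer invests $4$ in each hub and earns $4/(5+c_{h_k}(k))$. The average of $\mathbb Ec_{h_k}(k)$ over the campaigns is at most $n/N=4$. By convexity, she secures $4/9$.

Against a blind policy, influencer 2 invests $1$ in every individual at every campaign. With $w=b_{h_k}(k)$, the reward is
$$u_k=\frac w{2+w}\le\frac19+\frac{2w}9.$$
In a group not yet drawn, the hub is uniform given the history. Hence $\mathbb E[w\,\mathbf 1\{G_k\text{ is new}\}]\le a_k$, and
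$$\mathbb Eu_k\le\frac19+\frac{2a_k}9+\frac{k-1}N.$$
Averaging over $k$ gives $\mathbb EU_1\le\frac13+\frac{2K}n$. This holds on average over $H$, and hence for some $H$. ∎

With resets, a blind influencer therefore loses at least $1/18$ whenever $K\le n/36$. This is consistent with [1], where the influence weights are supplied to the influencers.

## VI. Conclusion and Future Directions

We have studied dynamic influence maximization when opinions persist. Equilibrium opinion shares equal budget shares up to $n/(B+n)$. An influencer can secure essentially the same share on an unknown fixed or random network by a one-line feedback rule, and this rule is an approximate closed-loop equilibrium for any number of influencers. Ignorance of the network costs only a logarithmic number of campaigns' worth of reward, and a logarithmic cost is unavoidable.

Several questions remain. We do not know whether the $\log K$ term is necessary for horizons that are superpolynomial in $n$, or whether the rate of Theorem 4 can be attained under (N3). Our equilibria are approximate Nash equilibria, and we do not claim that they are subgame perfect. Finally, the algorithms observe opinions exactly, and it would be useful to know what can be secured from noisy polls.
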